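# Exact MISE and minimax rates for nonlinear wavelet regression under left truncated dependent data with unbounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study thresholded wavelet estimators of a regression function and of the covariate density when the response is randomly left truncated and the data are stationary and α-mixing. The response and the inverse probability weights may both be unbounded, and the Lynden-Bell weights are stabilized accordingly. Suppose that the curves are piecewise $r$ times continuously differentiable, that the weighted responses have bounded conditional second moments and satisfy a bound on pairs, and that $\alpha(k)=O(k^{-\lambda})$ with $\lambda>4r+2$. For suitable smoothing parameters we obtain the two-term expansion of the mean integrated squared error (MISE) with explicit constants. When the covariate density is bounded below, the expansion covers the regression estimator itself, with jumps allowed. Without the second moment, we give a minimax lower bound over a class of smooth models with prescribed response and truncation laws $F$ and $G$. Our estimator, tuned according to $F$ and $G$, attains this bound when it decays polynomially, the bound on pairs holds and $\lambda$ is large enough. For independent data, the rate $n^{-2r/(2r+1)}$ is attainable on this class if and only if $\int(1+y^2)\,dF/G<\infty$.

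*Key words and phrases:* Lynden-Bell estimator; mean integrated squared error; minimax rate; nonlinear wavelet estimator; truncated data; α-mixing.

*AMS subject classifications:* 62G08; 62G07; 62G20.

## 1 Introduction

Hall and Patil (1995, 1996) showed that the MISE of a thresholded wavelet estimator splits into a variance term and a squared bias term, and that finitely many jumps change neither. Truong and Patil (2001) treated stationary time series. For left truncated α-mixing data the corresponding theorem is due to de Uña-Álvarez, Liang and Rodríguez-Casal (2010), hereafter ULR, who used the weighting of Ould-Saïd and Lemdani (2006). Related expansions for densities and conditional densities were given by Cai and Liang (2011) and Liang and de Uña-Álvarez (2011). Chesneau (2011, 2013) obtained adaptive rates under mixing for biased data with a known bias function and for regression with unbounded noise.

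Let $(X,Y)$ have density $f$ on $[0,1]\times\mathbb R$, and put
$$v(x)=\int f(x,y)\,dy,\qquad h(x)=\int yf(x,y)\,dy,\qquad m=h/v .$$
Write $F$ for the distribution function of $Y$. The truncation variable $T$ is independent of $(X,Y)$ and has a continuous distribution function $G$. A triple is recorded only if $T\le Y$, an event of probability $\theta>0$. The endpoints of the two supports are denoted by $a_F,b_F,a_G,b_G$. Throughout we assume the identifiability condition $a_G\le a_F$, that is, $G(Y)>0$ almost surely.

The observations $(X_k,Y_k,T_k)$, $1\le k\le n$, come from a stationary sequence whose marginal law is that of $(X,Y,T)$ given $T\le Y$. The symbols $P$ and $E$ refer to this sequence. Its mixing coefficient $\alpha(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by the observations up to some time $l$ and $B$ determined by those from time $l+k$ on.

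ULR require $a_G<a_F$ and $b_G\le b_F<\infty$. This makes the weights $1/G(Y_k)$ bounded, but it excludes Gaussian responses, and also the common design in which lifetimes and entry times both start at zero. They expand the MISE for $v$ and $h$. For $m$ they obtain only an order in probability, and that result does not reach curves with jumps (Remark 3.2).

We improve this theorem in three respects.

1. The support restrictions are replaced by a second moment condition, and the mixing exponent is lowered to $\lambda>4r+2$ (Theorem 3.1).
2. The expansion is proved in mean for $m$ itself, with both constants and with jumps allowed (Theorem 3.1(iii)).
3. When the second moment is infinite, we determine the minimax rate over a class of smooth models, provided that it is polynomial and the mixing is fast enough (Theorems 3.2 and 3.3).

The estimator has to be modified for this. Indeed, the original one can violate its MISE formula when $b_G=b_F$ (Example 5.1). Under the bounded-weight conditions of Corollary 3.1 the modifications are inactive with probability tending to one, and the new constant for $m$ then applies to the original estimator.

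Several ingredients come from earlier work. Conditions of the form $\int\varphi^2\,dF/G<\infty$ appear in the root-$n$ theory for independent truncated data of Woodroofe (1985) and Stute and Wang (2008). The danger of empty risk sets was pointed out by Keiding and Gill (1990), and discarding small risk sets is the device of Lai and Ying (1991). Capping the summands of an empirical wavelet coefficient goes back to Delyon and Juditsky (1996); see also Chesneau (2013). Moments of ratio estimators under dependence were studied by Doukhan and Lang (2009). The main new tool is a bound on the relative error of the estimated weights that holds on the whole line under polynomial mixing (Lemma 6.4).

Section 2 defines the estimators. The results are stated in Section 3 and proved in Section 4, and Section 5 gives two examples. The auxiliary lemmas are in the Appendix.

## 2 Notations and Wavelet-based Estimators

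Set $w(y)=\theta/G(y)$, $W(y)=(1+|y|)w(y)$ and $W_k=W(Y_k)$. The pair $(X_1,Y_1)$ has density $f/w$, so that
$$E[w(Y_1)u(X_1,Y_1)]=\iint u(x,y)f(x,y)\,dx\,dy \tag{2.1}$$
whenever the right side exists. Let $F^*,G^*$ be the distribution functions of $Y_1,T_1$, and let $F_n^*,G_n^*$ be their empirical versions. Then $dF^*=\theta^{-1}G\,dF$ and $dG^*=\theta^{-1}(1-F)\,dG$. The risk function and its estimator are
$$Q(t)=G^*(t)-F^*(t)=\theta^{-1}G(t)\{1-F(t)\},\qquad Q_n(t)=G_n^*(t)-F_n^*(t-).$$

Let $\phi$ and $\psi$ be bounded father and mother wavelets of an orthonormal multiresolution analysis, supported in $[0,L]$. We assume $\int y^k\psi(y)\,dy=0$ for $0\le k<r$, where $r\ge1$, and put
$$\kappa=\frac1{r!}\int y^r\psi(y)\,dy,\qquad \kappa_r=\frac{\kappa^2}{1-2^{-2r}} .$$
For an integer $p>L$ and $p_i=2^ip$, let $\phi_j$ $(0\le j<p)$ and $\psi_{ij}$ $(i\ge0,\ 0\le j<p_i)$ be the 1-periodizations of $p^{1/2}\phi(px-j)$ and $p_i^{1/2}\psi(p_ix-j)$. They form an orthonormal basis of $L_2[0,1]$, whose norm is written $\|\cdot\|$. We view $[0,1]$ as a circle, so a non-periodic function simply has a singularity at $0$.

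Besides $p$, the number of levels $q$ and the threshold $\delta$, we use an exponent $s\in(0,1)$ and a scale $\sigma=\sigma_n\ge1$. In the finite variance case $\sigma=1$. Define
$$d=\lceil n^s\rceil,\qquad \nu=\frac dn,\qquad \tau=\sigma\Big(\frac np\Big)^{1/2},\qquad \tau_i=\sigma\Big(\frac n{p_i\log n}\Big)^{1/2},$$
and write $[z]_t=\operatorname{sign}(z)\min(|z|,t)$. The product-limit estimator that ignores risk sets with fewer than $d$ members is
$$\tilde G_n(y)=\prod_{k:\,T_k>y}\Big(1-\frac{I(nQ_n(T_k)\ge d)}{nQ_n(T_k)}\Big).$$
The estimated weights are $\hat w_k=\tilde\theta_n/\tilde G_n(Y_k)$, where $\tilde\theta_n$ is the unique solution (for $\tau>1$) of
$$\frac1n\sum_{k=1}^n\min\Big\{\frac{\tilde\theta_n}{\tilde G_n(Y_k)},\ \tau\Big\}=1. \tag{2.2}$$
Put
$$\hat a_j=\frac1n\sum_{k=1}^n[\hat w_k]_\tau\,\phi_j(X_k),\qquad \hat a_{ij}=\frac1n\sum_{k=1}^n[\hat w_k]_{\tau_i}\,\psi_{ij}(X_k),$$
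$$\hat v=\sum_{j=0}^{p-1}\hat a_j\phi_j+\sum_{i=0}^{q-1}\sum_{j=0}^{p_i-1}\hat a_{ij}I(|\hat a_{ij}|>\delta)\psi_{ij}.$$
The estimator $\hat h$ is defined in the same way, with $Y_k\hat w_k$ in place of $\hat w_k$. Let $\bar v$ and $\bar h$ be the projections of $\hat v$ and $\hat h$ on the ball $\{g:\|g\|\le\log n\}$. Finally, let
$$\hat m=[\hat h/\hat v]_{\log n},$$
with $\hat m=0$ where $\hat v=0$.

## 3 Main Results

The letters $C$ and $c$ stand for positive constants that do not depend on $n$, and $|A|$ is the Lebesgue measure of $A$. Put
$$R_n=\sigma^2n^{-1}p+p^{-2r}.$$
We use the following assumptions.

**(A1)** For all Borel sets $A,B\subset[0,1]$ and all $l\ge1$,
$$E[W_1I(X_1\in A)]\le C_0|A|,\qquad E[W_1W_{1+l}I(X_1\in A,\,X_{1+l}\in B)]\le C_0|A||B| .$$

**(A2)** There is a finite, possibly empty, set $\mathcal X$ such that $v$ and $h$ have $r$ bounded and uniformly continuous derivatives on each component of the complement of $\mathcal X$ in the circle.

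**(A3)** As $n\to\infty$, we have $p\to\infty$, $R_n\to0$, $p_q\le n$ and $p^{2r+1}\delta^2\to\infty$. Also $\delta\ge C_1\sigma(n^{-1}\log n)^{1/2}$ for a sufficiently large constant $C_1$. If $\mathcal X\neq\emptyset$, then $q\delta^2+p_q^{-1}=o(R_n)$.

**(A4)** (Used only for $m$.) We have $\inf v>0$, $\sigma^2p^{2r+1}=O(n)$ and $\log n=o(p)$. If $\mathcal X\ne\emptyset$, then $(q\delta^2+p_q^{-1})\log^2n=o(R_n)$.

**Remark 3.1** When $W_1$ is bounded, (A1) follows from boundedness of $v$ and of the densities of $(X_1,X_{1+l})$, as assumed by ULR. For independent data the second bound in (A1) follows from the first. With $\sigma=1$, the conditions on the smoothing parameters are met by $p\asymp n^{1/(2r+1)}$, $\delta=n^{-1/2}\log n$ and $n/2<p_q\le n$.

**Theorem 3.1** *Let $\sigma=1$ and assume (A1)–(A3). Suppose that*
$$\operatorname*{ess\,sup}_{x\in[0,1]}\int\frac{(1+y^2)f(x,y)}{G(y)}\,dy<\infty, \tag{3.1}$$
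*that $\alpha(k)=O(k^{-\lambda})$ with $\lambda>4r+2$, and that $2/\lambda<s<1/(2r+1)$. Then*

*(i)* $\displaystyle E\Big|\int(\bar v-v)^2-\Big\{\frac{\theta p}n\iint\frac{f(x,y)}{G(y)}\,dx\,dy+\kappa_rp^{-2r}\int (v^{(r)})^2\Big\}\Big|=o(R_n).$

*(ii)* $\displaystyle E\Big|\int(\bar h-h)^2-\Big\{\frac{\theta p}n\iint\frac{y^2f(x,y)}{G(y)}\,dx\,dy+\kappa_rp^{-2r}\int (h^{(r)})^2\Big\}\Big|=o(R_n).$

*(iii) If (A4) also holds, then $E\big|\int(\hat m-m)^2-\mathcal M_n\big|=o(R_n)$, where*
$$\mathcal M_n=\frac{\theta p}n\iint\frac{\{y-m(x)\}^2f(x,y)}{v^2(x)\,G(y)}\,dx\,dy+\kappa_rp^{-2r}\int\Big(\frac{h^{(r)}-m\,v^{(r)}}v\Big)^2 .$$

**Remark 3.2** (a) ULR assume $p_q\delta^2=O(n^{-\epsilon})$ and, among other bounds, $\lambda\ge\max\{4r+3,\ 1+(2r+1)/\epsilon\}$. For curves with jumps they also need $p_q^{2r+1}n^{-2r}\to\infty$. This forces $\epsilon<1/(2r+1)$, and hence $\lambda>1+(2r+1)^2$. Our exponent is linear in $r$, with or without jumps. We do not claim that it is optimal.

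(b) Their result for $m$ requires $\epsilon\ge(r+1)/(2r+1)$, which is incompatible with $\epsilon<1/(2r+1)$. In Theorem 3.1(iii), both $v$ and $m$ may jump, and $r=1$ is allowed.

**Corollary 3.1** *In addition to the assumptions of Theorem 3.1, suppose that $a_G<a_F$, $b_G<b_F<\infty$, $p_q\delta^2\to0$, and that almost surely there are no ties among the $Y_k$ and $T_k$. Then, with probability tending to one, $\bar v$ and $\bar h$ equal the estimators of ULR computed with the same basis and the same $p,q,\delta$. If moreover (A4) holds, $\mathcal X=\emptyset$ and $p_qR_n\to0$, then their regression estimator satisfies*
$$\int(\hat m_{\rm ULR}-m)^2=\mathcal M_n+o_P(R_n).$$

We now drop (3.1) and let the scale $\sigma$ grow with $n$.

**(A5)** For all Borel sets $A$, $E[W_1\min(W_1,\tau)I(X_1\in A)]\le C_0\sigma^2|A|$.

**(A6)** $\alpha(k)\le C_0k^{-\lambda}$ with $\lambda>6$ and $s\lambda>2$, and $\sigma^2\nu=O(n^{-\eta}R_n)$ for some $\eta>0$.

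**Theorem 3.2** *Under (A1)–(A3), (A5) and (A6),*
$$E\|\bar v-v\|^2+E\|\bar h-h\|^2\le CR_n$$
*for large $n$. If (A4) also holds, then $E\|\hat m-m\|^2\le CR_n$. The bounds are uniform over models with the same $F$, $G$ and $\mathcal X$, the same constants in the assumptions, and common bounds on $v,h,v^{(r)},h^{(r)}$ and, for $\hat m$, on $1/v$.*

To show that this bound is sharp, fix $G$ and an $F$ with density $f_Y$ and finite mean. Let $\mathcal F$ be the set of densities $f$ such that

- the $Y$-marginal of $f$ is $f_Y$, and $f_Y(y)/2\le f(x,y)\le2f_Y(y)$;
- $v$ and $h$ are $r$ times continuously differentiable on the circle, with $|v^{(r)}|\le1$ and $|h^{(r)}|\le1$.

The function
$$\Psi(t)=E[W_1\min(W_1,t)]=\int(1+|y|)\min\{W(y),t\}\,dF(y)$$
depends only on $F$ and $G$. It is continuous and nondecreasing, and $\Psi(t)/t$ decreases to $0$. Hence the equation $t\{t/\Psi(t)\}^{1+1/r}=n$ has a unique root $t_n$, and $t_n\to\infty$. Put $\varepsilon_n=\Psi(t_n)/t_n$. Then
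$$\varepsilon_n^2=\{\Psi(t_n)/n\}^{2r/(2r+1)}. \tag{3.2}$$

**Theorem 3.3** *(i) For independent observations and large $n$, every estimator $\tilde m$, even one that uses $F$ and $G$, satisfies*
$$\sup_{f\in\mathcal F}E\|\tilde m-m\|^2\ge c\,\varepsilon_n^2 .$$

*(ii) Suppose that $\varepsilon_n=O(n^{-\zeta})$ for some $\zeta>0$, and let $\lambda>2r/\zeta$. Take*
$$p=\lceil\varepsilon_n^{-1/r}\rceil,\quad \sigma^2=\max\{1,\Psi(t_n)\},\quad \delta=\sigma n^{-1/2}\log n,\quad n/2<p_q\le n,\quad 2/\lambda<s<\zeta/r .$$
*Then $E\|\hat m-m\|^2\le C\varepsilon_n^2$ for large $n$, uniformly over $f\in\mathcal F$ and over stationary sequences satisfying (A1) and $\alpha(k)\le C_0k^{-\lambda}$.*

**Remark 3.3** Since $\Psi(t_n)\to EW_1^2$, Theorem 3.3 and (3.2) show that, for independent data, the rate $n^{-2r/(2r+1)}$ is attainable on $\mathcal F$ if and only if $\int(1+y^2)\,dF/G<\infty$. On $\mathcal F$ this condition is equivalent to (3.1), so the moment assumption of Theorem 3.1 cannot be relaxed there. The estimator in (ii) is not adaptive: its smoothing parameters depend on $r$, $\Psi$ and $\lambda$.

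## 4 Proofs of Main Results

Throughout, $n$ is large. A *layer* is either the family $\{\phi_j\}_j$ or the family $\{\psi_{ij}\}_j$ for one $i$. For a basis function $\chi$, let $(p_\chi,\tau_\chi)$ be $(p,\tau)$ if $\chi=\phi_j$ and $(p_i,\tau_i)$ if $\chi=\psi_{ij}$. Then $|\chi|\le Cp_\chi^{1/2}$, and $\chi$ is supported by a closed arc $I_\chi$ of length $L/p_\chi$. The arcs of one layer have bounded overlap. Therefore, for sums over a layer,
$$\int\Big(\sum|z_\chi\chi|\Big)^2\le C\sum z_\chi^2,\qquad \int\Big(\sum|z_\chi\chi|\Big)^4\le Cp_\chi\sum z_\chi^4 . \tag{4.1}$$
A sequence $\xi_k=\xi(X_k,Y_k)$ is called *admissible for $\chi$* if $|\xi_k|\le C\min(W_k,\tau_\chi)|\chi(X_k)|$. We write $S(\xi)=n^{-1}\sum_k(\xi_k-E\xi_k)$. The function $\rho$, the number $\beta_n$, the variable $\Gamma_n$ and the event $\Omega_n$ are those of Lemma 6.4.

**Proof of Theorems 3.1 and 3.2.** The assumptions of Theorem 3.1 imply (A5) and (A6) with $\sigma=1$, because $R_n\ge n^{-2r/(2r+1)}$. Steps 1–4 use only the assumptions of Theorem 3.2, and their bounds are uniform in the sense stated there. By (A6) and Lemma 6.4,
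$$\sigma^2\nu\log^kn=o(R_n)\ \text{ for each fixed }k,\qquad P(\Omega_n^c)\log^2n=o(R_n). \tag{4.2}$$
The losses of $\bar v$, $\bar h$ and $\hat m$ are at most $C\log^2n$. So it suffices to work on $\Omega_n$.

*Step 1. The error of one coefficient.* Let $g=v$ and $U_k=w(Y_k)$, or $g=h$ and $U_k=Y_kw(Y_k)$. By (2.1), $c_\chi:=\int g\chi=E[U_1\chi(X_1)]$. Denote its estimator by $\hat c_\chi$. Consider the admissible sequences
$$\xi_{0k}=[U_k]_{\tau_\chi}\chi(X_k),\qquad \xi_{2k}=\min(W_k,\tau_\chi)|\chi(X_k)|,\qquad \xi_{1k}=\rho(Y_k)\xi_{2k},$$
and let $S_{0\chi},S_{1\chi},S_{2\chi}$ be their centered averages. For $z\ge0$ we have
$$\big|[zu]_t-[u]_t\big|\le|z-1|\min(|u|,t). \tag{4.3}$$
Apply this with $z=\hat w_k/w(Y_k)$. Since $E\xi_{21}\le Cp_\chi^{-1/2}$, Lemma 6.4 gives, on $\Omega_n$,
$$|\hat c_\chi-c_\chi-S_{0\chi}|\le e_\chi+C\big\{\Lambda_\chi+|S_{1\chi}|+(\beta_n+\Gamma_n)|S_{2\chi}|\big\}, \tag{4.4}$$
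where
$$e_\chi=|E\xi_{01}-c_\chi|+C\beta_np_\chi^{-1/2},\qquad \Lambda_\chi=E\xi_{11}+\Gamma_np_\chi^{-1/2}.$$
As $\tau_\chi\le\tau$, we have $(W_1-\tau_\chi)_+\le W_1\min(W_1,\tau)/\tau_\chi$. Hence (A5) gives $e_\chi\le C\sigma^2\tau_\chi^{-1}p_\chi^{-1/2}$. For $C_1$ large this means
$$e_{\phi_j}\le C\sigma n^{-1/2},\qquad e_{\psi_{ij}}\le\delta/4 . \tag{4.5}$$
By the Cauchy–Schwarz inequality and (A5), $(E\xi_{11})^2\le C\sigma^2E[\rho^2(Y_1)I(X_1\in I_\chi)]$. Summing over a layer and using Lemma 6.4, we obtain
$$E\sum\Lambda_\chi^2\le C\sigma^2\nu\log n. \tag{4.6}$$

*Step 2. The thresholded part.* Call $\psi_{ij}$ *regular* if its arc does not meet $\mathcal X$, and *singular* otherwise. Each layer has at most $C$ singular members. A singular $\chi$ has $|c_\chi|\le Cp_\chi^{-1/2}$. For a regular $\chi$, Taylor's formula gives $|c_\chi|\le Cp_\chi^{-r-1/2}\le\delta/4$. Let $B_g=\sum c_\chi\chi$, where the sum runs over the regular $\psi_{ij}$ of all levels $i\ge0$. Then $\sup|B_g|\le Cp^{-r}$. Define $N_g$ by
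$$\hat g-g=\sum_j(\hat c_{\phi_j}-c_{\phi_j})\phi_j-B_g+N_g. \tag{4.7}$$

For $\chi=\psi_{ij}$ with $i<q$, (4.4) and (4.5) give $|\hat c_\chi-c_\chi|\le\delta/4+Z_\chi$ on $\Omega_n$, where
$$Z_\chi=C\big(\Lambda_\chi+|S_{0\chi}|+|S_{1\chi}|+|S_{2\chi}|\big).$$
If $Z_\chi>\delta/4$, the largest of its four terms exceeds $\delta/16$ and is at least $Z_\chi/4$. Thus (4.6) and Lemma 6.3(c) give, for each layer,
$$E\sum Z_\chi^2I(Z_\chi>\delta/4)\le C\sigma^2\nu\log n .$$

We now bound the coefficients of $N_g$.

- For regular $\chi$ with $i<q$, the coefficient is $\hat c_\chi I(|\hat c_\chi|>\delta)$. If it is nonzero, then $Z_\chi>\delta/2$ and $|\hat c_\chi|\le2Z_\chi$.
- For singular $\chi$ with $i<q$, its modulus is at most $\delta+|\hat c_\chi-c_\chi|\le2\delta+Z_\chi I(Z_\chi>\delta/4)$.
- For $i\ge q$, it equals $-c_\chi$ if $\chi$ is singular and $0$ otherwise.

Since $q\le C\log n$, it follows that
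$$E\|N_g\|^2I(\Omega_n)\le C\sigma^2\nu\log^2n+C(q\delta^2+p_q^{-1})I(\mathcal X\ne\emptyset). \tag{4.8}$$
The right side is $o(R_n)$, and it is $o(R_n/\log^2n)$ under (A4).

*Step 3. The bounds for $v$ and $h$.* By Lemma 6.3(a), $ES_{l\phi_j}^2\le C\sigma^2(n^{-1}+\nu/p)$ for $l=0,1,2$. Together with (4.4)–(4.8), this gives
$$E\|\hat g-g\|^2I(\Omega_n)\le CR_n. \tag{4.9}$$
Projection on a ball that contains $g$ does not increase the loss. The first assertion of Theorem 3.2 follows.

*Step 4. Linearization of the ratio.* Assume (A4), and put
$$D=\frac{(\hat h-h)-m(\hat v-v)}v,\qquad \Delta=|\hat h-h|+|\hat v-v| .$$
At points where $\Delta\le\min(1,\inf v/2)$, the cap in $\hat m$ is inactive and $\hat m-m-D=D(v-\hat v)/\hat v$. At all other points $|\hat m-m-D|\le C\Delta\log n$. So everywhere
$$|\hat m-m-D|\le C\log n\,\min(\Delta,\Delta^2).$$
By (4.4), (4.5) and (4.7), we have $\Delta\le\Delta_1+\Delta_2$ on $\Omega_n$, where
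$$\Delta_1=C\sum_{g=v,h}\Big\{p^{-r}+\sum_j\Big(\frac{\sigma}{n^{1/2}}+\sum_{l=0}^2|S_{l\phi_j}|\Big)|\phi_j|\Big\},\qquad \Delta_2=C\sum_{g=v,h}\Big\{|N_g|+\sum_j\Lambda_{\phi_j}|\phi_j|\Big\}.$$
Hence $\min(\Delta,\Delta^2)\le4\Delta_1^2+2\Delta_2$. By (4.1), (4.6) and (4.8), $E\|\Delta_2\|^2I(\Omega_n)=o(R_n/\log^2n)$. By (4.1) and Lemma 6.3(b),
$$E\int\Delta_1^4\le CR_n^2+C\sigma^4p^2n^{-2+3/\lambda}.$$
Under (A4), $R_n\le Cp^{-2r}$, so $R_n\log^2n\to0$ and $R_np^2\le C$. By (A6), $\sigma^2/n\le CR_n/d$ and $d^2\ge n^{4/\lambda}$. The last term is therefore at most $CR_nn^{-1/\lambda}$. We conclude that
$$E\|\hat m-m-D\|^2I(\Omega_n)=o(R_n). \tag{4.10}$$
Since $|D|\le C\Delta$, (4.9) and (4.10) complete the proof of Theorem 3.2.

*Step 5. Reduction to the leading terms.* From now on $\sigma=1$ and (3.1) holds. Put $M_g=\sum_jS_{0\phi_j}\phi_j-B_g$. We claim that
$$E\|\hat g-g-M_g\|^2I(\Omega_n)=o(R_n). \tag{4.11}$$
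By (3.1), the functions
$$k_\tau(x)=\int W^2(y)I(W(y)>\tau)\frac{f(x,y)}{w(y)}\,dy$$
are essentially bounded and tend to $0$ almost everywhere. For $\chi=\phi_j$ we have $|E\xi_{01}-c_\chi|\le\tau^{-1}\int k_\tau|\phi_j|$, and also $\beta_n\le\tau^{-1}\int k_\tau$. Hence
$$\sum_je_{\phi_j}^2\le C\tau^{-2}\|k_\tau\|^2=o(p/n).$$
Next, $\rho(Y_1)\to0$ almost surely. Lemma 6.3(a) and dominated convergence give
$$\sum_jES_{1\phi_j}^2\le C\frac pnE[\rho^2(Y_1)W_1^2]+C\nu=o(R_n).$$
Finally, $\beta_n+\Gamma_n\le\beta_n+1/\log n\to0$ on $\Omega_n$, while $\sum_jES_{2\phi_j}^2=O(R_n)$. Now (4.11) follows from (4.4) and (4.6)–(4.8).

*Step 6. The constants.* Let $\omega_h,\omega_v$ be bounded functions that are uniformly continuous on each component of the complement of $\mathcal X$. Put
$$\Sigma=\theta\iint\{\omega_h(x)y+\omega_v(x)\}^2\frac{f(x,y)}{G(y)}\,dx\,dy,\qquad \Theta=\int(\omega_hh^{(r)}+\omega_vv^{(r)})^2 .$$
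We show that
$$E\Big|\,\|\omega_hM_h+\omega_vM_v\|^2-\frac pn\Sigma-\kappa_rp^{-2r}\Theta\Big|=o(R_n). \tag{4.12}$$

Choose $x_\chi\in I_\chi\setminus\mathcal X$. In every term of $\omega_hM_h+\omega_vM_v$, replace $\omega_g\chi$ by $\omega_g(x_\chi)\chi$, and call the result $\tilde M$. The oscillation of $\omega_g$ tends to zero uniformly over the arcs that avoid $\mathcal X$. By (4.1) and the triangle inequality over the layers, the norm of the change in the terms $B_g$ is $o(\sum_ip_i^{-r})=o(p^{-r})$. The mean squared change in the random terms is $o(p/n)+O(\nu)$, where the second term accounts for the boundedly many $\phi_j$ whose arcs meet $\mathcal X$. So it is enough to prove (4.12) with $\|\tilde M\|^2$ in place of the first term.

By orthonormality, $\|\tilde M\|^2$ is the sum of a deterministic part and a random part. Uniformly over regular $\chi$,
$$c_\chi=\kappa p_\chi^{-r-1/2}\{g^{(r)}(x_\chi)+o(1)\}.$$
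Taking Riemann sums in each layer, the deterministic part equals
$$\kappa^2\sum_{i\ge0}p_i^{-2r}\{\Theta+o(1)\}=\kappa_rp^{-2r}\Theta+o(p^{-2r}).$$

The random part is $\sum_jS(\xi_j)^2$, where, with $x_j=x_{\phi_j}$,
$$\xi_{jk}=\big\{\omega_h(x_j)[Y_kw(Y_k)]_\tau+\omega_v(x_j)[w(Y_k)]_\tau\big\}\phi_j(X_k).$$
Fix $K$, and split $\xi_{jk}=\xi'_{jk}+\xi''_{jk}$ with $\xi'_{jk}=\xi_{jk}I(W_k\le K)$. By Lemma 6.3(a),
$$E\sum_jS(\xi''_j)^2\le C\frac pnE[W_1^2I(W_1>K)]+C\nu, \tag{4.13}$$
with $C$ independent of $K$. The caps do not affect $\xi'_{jk}$ once $\tau>K$. The function $p^{-1}\sum_j\phi_j^2(x)=\sum_{j\in\mathbb Z}\phi^2(px-j)$ is bounded, has period $1/p$ and has mean one. It therefore converges weakly to $1$ against integrable functions. Using Lemma 6.3(a) for the covariances, we get
$$E\sum_jS(\xi_j')^2=\frac1n\sum_jE\xi_{j1}'^2+O(\nu)=\frac pn\Sigma_K+o(R_n), \tag{4.14}$$
where $\Sigma_K$ is $\Sigma$ with the integral restricted to $W(y)\le K$.

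It remains to bound the variance. With $A_j=nS(\xi'_j)$,
$$\operatorname{Var}\Big(\sum_jA_j^2\Big)=2\sum_{j,j'}\operatorname{Cov}^2(A_j,A_{j'})+\sum_{j,j'}\operatorname{cum}(A_j,A_j,A_{j'},A_{j'}).$$
By Lemma 6.3(a), $|\operatorname{Cov}(A_j,A_{j'})|\le Cn\{I(I_{\phi_j}\cap I_{\phi_{j'}}\neq\emptyset)+d/p\}$. So the first sum is at most $Cn^2(p+d^2)$.

Expand the cumulants over quadruples of time indices. The centered variables $\bar\xi_{jk}=\xi'_{jk}-E\xi'_{jk}$ satisfy $\sum_j\bar\xi_{jk}^2\le Cp$ and $E\bar\xi_{jk}^2\le C$. For a fixed quadruple, the sum over $j,j'$ of the absolute cumulants is thus at most $Cp^2$. By Lemma 6.1 it is also at most $Cp^4\alpha(t)$, where $t$ is the largest gap in the quadruple. By (6.1), the second sum is $O(np^{2+6/\lambda})$.

Since $\lambda>6$, $p\le n$, $p\le nR_n$ and $d=o(nR_n)$, both sums are $o(n^4R_n^2)$. Hence $\operatorname{Var}\{\sum_jS(\xi_j')^2\}=o(R_n^2)$. Combine this with (4.13), (4.14) and the Cauchy–Schwarz inequality. Letting $n\to\infty$ and then $K\to\infty$ proves (4.12).

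*Step 7. Conclusion.* By (4.11) and the Cauchy–Schwarz inequality, (4.12) remains true on $\Omega_n$ with $\hat g-g$ in place of $M_g$. The choice $(\omega_h,\omega_v)=(1/v,-m/v)$ gives the expansion of $\|D\|^2$, and (iii) then follows from (4.10).

The choices $(0,1)$ and $(1,0)$ give (i) and (ii) for $\hat v$ and $\hat h$ on $\Omega_n$. Let $\mathcal A_n\to0$ be the corresponding deterministic expression. We have $\bar g=\hat g$ if $\|\hat g-g\|\le1$, and $\|\bar g-g\|\le\|\hat g-g\|$ always. Therefore
$$\big|\|\bar g-g\|^2-\mathcal A_n\big|\le2\big|\|\hat g-g\|^2-\mathcal A_n\big|,$$
which proves (i) and (ii). ■

**Proof of Corollary 3.1.** ULR use the weights $\theta_n/G_n(Y_k)$. Here $F_n$ and $G_n$ are the Lynden-Bell estimators, and $\theta_n=G_n(y)\{1-F_n(y-)\}/Q_n(y)$. For a sample without ties, $\theta_n$ has the same value at every $y$ with $Q_n(y)>0$ (He and Yang, 1998).

The function $Q$ is bounded away from zero on $[a_F,b_G]$. So on $\Omega_n$ no factor is discarded from $\tilde G_n(Y_k)$, and $\tilde G_n(Y_k)=G_n(Y_k)>0$. On $\Omega_n$ the variables $\hat w_k$ and $Y_k\hat w_k$ are bounded, while $\tau\ge\tau_i\ge C_1(p_q\delta^2)^{-1/2}\to\infty$ for $i<q$. Hence all caps are inactive. The numbers $\theta_n/\{nG_n(Y_k)\}$ are the jumps of $F_n$ and add up to one, so (2.2) gives $\tilde\theta_n=\theta_n$. By (4.9), the projections are inactive with probability tending to one.

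If $\mathcal X=\emptyset$, summing over the layers gives
$$\sup|\hat g-g|\le Cp_q^{1/2}\|\hat g-g\|+Cp_q^{-r}=o_P(1).$$
So the cap in $\hat m$ is also inactive with probability tending to one, and Theorem 3.1(iii) applies. ■

**Proof of Theorem 3.3.** (i) Let $\mu=\int y\,dF$ and
$$\ell(y)=\operatorname{sign}(y-\mu)\,\frac{\min\{W(y),t_n\}}{\Psi(t_n)} .$$
Then
$$|\ell|\le\varepsilon_n^{-1},\qquad \int(1+|y|)|\ell|\,dF\le1,\qquad E\ell^2(Y_1)\le1/\Psi(t_n).$$
Since $\mu>a_F\ge a_G$, the function $W$ is bounded in a neighborhood of $\mu$. Outside that neighborhood, $1+|y|\le C|y-\mu|$. Hence
$$\Psi(t_n)\le C+C\int|y-\mu|\min(W,t_n)\,dF .$$
The last integral is bounded away from zero, so $A_1:=\int(y-\mu)\ell\,dF\ge c$. Put $A_0=\int\ell\,dF$.

Take a smooth function $u_0\not\equiv0$ supported in $(0,1)$, with $\int u_0=0$, $|u_0|\le1/2$ and $|u_0^{(r)}|\le1$. For $k=\lceil\varepsilon_n^{-1/r}\rceil$ and $z\in\{0,1\}^k$, define
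$$u_z(x)=k^{-r}\sum_{j=0}^{k-1}z_ju_0(kx-j),\qquad f_z(x,y)=f_Y(y)\{1+u_z(x)\ell(y)\}.$$
We have $|u_z\ell|\le1/2$, and the $Y$-marginal of $f_z$ is $f_Y$. Also $v_z=1+A_0u_z$ and $h_z=\mu+u_z\int y\ell\,dF$. Thus $f_z\in\mathcal F$, and
$$m_z=\mu+\frac{A_1u_z}{1+A_0u_z}.$$
On the $j$th cell, $m_z$ depends only on $z_j$, and its two possible forms are at squared $L_2$ distance at least $ck^{-2r-1}$.

The value of $\theta$ does not depend on $z$. One observation has density $\theta^{-1}f_z(x,y)I(t\le y)$ with respect to $dx\,dy\,dG(t)$. Changing one $z_j$ from $0$ to $1$ produces the chi-square divergence
$$k^{-2r-1}\|u_0\|^2E\ell^2(Y_1)\le\frac{\varepsilon_n^{2+1/r}}{\Psi(t_n)}=\frac1n .$$
For $n$ independent observations the divergence is at most $e-1$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), a bounded divergence between neighbors implies that every estimator of $z$ has maximal expected Hamming error at least $ck$. Estimating $z_j$ by the form nearer to $\tilde m$ on the $j$th cell shows that the maximal risk of $\tilde m$ is at least $ck^{-2r}\ge c\varepsilon_n^2$.

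(ii) By (3.2), $\zeta\le r/(2r+1)$, so $\lambda>6$. The stated choices give
$$\sigma^2\asymp\Psi(t_n),\qquad \tau\asymp t_n,\qquad \sigma^2p^{2r+1}\asymp n,\qquad R_n\asymp\varepsilon_n^2,\qquad p\ge cn^{\zeta/r}.$$
Hence (A3), (A4) and (A6) hold. Condition (A5) follows from $f\le2f_Y$ and $\Psi(Ct)\le C\Psi(t)$ for $C\ge1$. All constants are uniform over $\mathcal F$, so Theorem 3.2 gives the result. ■

## 5 Examples

**Example 5.1 (The unmodified estimator can fail).** Let $X$ and $Y$ be independent and uniform on $[0,1]$ and $[1,2]$, and let $1-G(t)=(1-t/2)^{1/2}$ on $[0,2]$. Take independent observations and $p\asymp n^{1/(2r+1)}$. Then $a_G<a_F$ and $b_G=b_F$, as ULR allow. We have
$$P(T_1>2-1/n)\asymp n^{-3/2},\qquad P(Y_1>2-1/n)\le\frac1{\theta n}.$$
So, with probability at least $cn^{-1/2}$, one observation has $T_k>2-1/n$ while all the others have $Y_l\le2-1/n$. On this event $nQ_n(T_k)=1$. Hence $G_n(Y_l)=0$ for $l\ne k$, and $\theta_n=0$, so the density estimator of ULR vanishes identically. Its MISE is at least $cn^{-1/2}$, which is of larger order than $n^{-2r/(2r+1)}$. Part (i) of their Theorem 3.1 therefore fails in this model, whereas Theorem 3.1 above applies.

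**Example 5.2 (A common origin).** Let $Y\in[0,1]$, with $f_Y(y)\asymp y^{k_F-1}$ and $G(y)\asymp y^{k_G}$ on $(0,1]$, where $k_F,k_G>0$. Here $a_F=a_G=0$, and $\Psi(t)\asymp\int_0^1\min(y^{-k_G},t)\,y^{k_F-1}dy$. The minimax rate on $\mathcal F$ is
$$\varepsilon_n^2\asymp\begin{cases}n^{-2r/(2r+1)},&k_G<k_F,\\ (n^{-1}\log n)^{2r/(2r+1)},&k_G=k_F,\\ n^{-2r/(r+1+rk_G/k_F)},&k_G>k_F.\end{cases}$$
Under (A1), the estimator $\hat m$ attains it whenever $\lambda>2\{r+1+r\max(1,k_G/k_F)\}$.

## 6 Appendix

Here we assume (A1), (A3), (A5) and (A6), and set $\alpha(0)=1$. In particular $d^\lambda\ge n^2$, $\nu=O(n^{-\eta})$ and $\tau\to\infty$. For bounded variables separated by $t$ time steps we use the inequality $|\operatorname{Cov}(\xi,\xi')|\le4\alpha(t)\|\xi\|_\infty\|\xi'\|_\infty$ (Hall and Heyde, 1980, Theorem A.5). The first two lemmas are standard, and we include their short proofs.

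**Lemma 6.1** *Let $\xi_1,\dots,\xi_4$ be centered bounded functions of the observations at times $k_1\le\dots\le k_4$, and let $t=\max_l(k_{l+1}-k_l)$. Then*
$$|\operatorname{cum}(\xi_1,\dots,\xi_4)|\le C\alpha(t)\prod_l\|\xi_l\|_\infty .$$
*Moreover, if $t$ denotes the largest gap of a quadruple after ordering, then for $z\ge1$,*
$$\sum_{1\le k_1,\dots,k_4\le n}\min\{1,z\alpha(t)\}\le Cnz^{3/\lambda}. \tag{6.1}$$

**Proof.** The cumulant equals
$$E\xi_1\xi_2\xi_3\xi_4-E\xi_1\xi_2\,E\xi_3\xi_4-E\xi_1\xi_3\,E\xi_2\xi_4-E\xi_1\xi_4\,E\xi_2\xi_3 .$$
If the largest gap is the first or the last, each of the four terms contains a covariance across it. If it is the middle one, the first two terms together form such a covariance, and each remaining term contains one. At most $Cn(t+1)^2$ quadruples have largest gap $t$. Splitting the sum at $t=z^{1/\lambda}$ gives (6.1). ■

**Lemma 6.2** (cf. Liebscher, 2001, Proposition 5.1) *Let $Z_1,\dots,Z_N$ be centered variables with $|Z_t|\le M$ and mixing coefficients $\alpha_Z$. Suppose that every sum of $l$ consecutive terms has variance at most $lV$. Then, for every integer $H\ge1$ and every $x>0$,*
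$$P\Big(\Big|\sum_tZ_t\Big|>x\Big)\le4\exp\Big(-\frac{cx^2}{NV+xHM}\Big)+\frac{CNM\alpha_Z(H)}x,$$
*where $c$ and $C$ are absolute constants.*

**Proof.** We use the following coupling (Rio, 2017, Chapter 5). Given a bounded real variable $\xi$, a σ-field $\mathcal G$ and an independent uniform variable, one can construct from them a copy $\xi^*$ of $\xi$ that is independent of $\mathcal G$ and satisfies $E|\xi-\xi^*|\le C\|\xi\|_\infty\,\alpha(\mathcal G,\sigma(\xi))$.

Cut the sequence into runs of length $H$, the last one possibly shorter. Apply the coupling successively to the sums over the odd runs, and likewise to the sums over the even runs. At most $N/H$ sums need to be replaced, each with $L_1$ error at most $CHM\alpha_Z(H)$. Now use Markov's inequality for the errors and Bernstein's inequality for the two sums of independent terms. ■

**Lemma 6.3** *Let $\xi$ and $\xi'$ be admissible for $\chi$ and $\chi'$ in the same layer, with $p_\chi\le n$.*

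*(a) $E\xi_1^2\le C\sigma^2$ and $\sum_{l\ge1}|\operatorname{Cov}(\xi_1,\xi'_{1+l})|\le C\sigma^2d/p_\chi$. Consequently,*
$$\big|ES(\xi)^2-n^{-1}E\xi_1^2\big|\le C\sigma^2\nu/p_\chi .$$

*(b) $ES(\xi)^4\le3\{ES(\xi)^2\}^2+C\sigma^4n^{-2+3/\lambda}$.*

*(c) Let $\chi=\psi_{ij}$ and $c_1>0$. If $C_1$ in (A3) is large enough, then*
$$E\big[S(\xi)^2I(|S(\xi)|>c_1\delta)\big]\le C\sigma^2\nu/p_\chi .$$

**Proof.** By (A1) and (A5),
$$|\xi_k|\le C\sigma n^{1/2},\quad E\xi_k^2\le C\sigma^2,\quad E|\xi_k|\le Cp_\chi^{-1/2},\quad E|\xi_k\xi'_l|\le C/p_\chi\ \ (k\ne l). \tag{6.2}$$

(a) The covariance at lag $l$ is at most $C\min\{p_\chi^{-1},\sigma^2n\alpha(l)\}$ in modulus. Split the sum at $l=d$, and use $nd^{-\lambda}\le n^{-1}\le p_\chi^{-1}$.

(b) By (6.2) and Lemma 6.1, each fourth cumulant of the $\xi_k$ is at most $C\sigma^4n\min\{1,n\alpha(t)\}$ in modulus. Apply (6.1) with $z=n$.

(c) We first note that
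$$\frac{n\delta^2}{\sigma^2(1+d/p_\chi)}\ge\frac{C_1^2}2\log n. \tag{6.3}$$
This is clear if $p_\chi\ge d$. Otherwise $p<d$, so $\sigma^2p/n=o(R_n)$ and $R_n\le2p^{-2r}$. By (A3) and (A6), the left side of (6.3) is then at least
$$\frac{p\delta^2}{2\sigma^2\nu}\ge\frac{p^{-2r}}{2\sigma^2\nu}\ge cn^\eta .$$

Divide $\xi$ and $\delta$ by $\sigma$. Since $\sigma\ge1$, the bounds (6.2), (6.3) and part (a) then hold with $\sigma=1$. With $\delta_0=(n^{-1}\log n)^{1/2}$, we also have $|\xi_k|\le M:=C/\delta_0$.

Cut $\{1,\dots,n\}$ into $N=\lceil n/d\rceil$ consecutive blocks of length $d$, the last one possibly shorter. Let $V_t$ be the sum of the $\xi_k$ over block $t$, and write
$$V_t''=V_tI(|V_t|>2M),\qquad V_t'=V_t-V_t'' .$$
If $|V_t|>2M$, then within the block $\sum\xi_k^2\le M\sum|\xi_k|\le\frac12(\sum|\xi_k|)^2$. Hence $V_t''^2\le2\sum_{k\ne l}|\xi_k\xi_l|$, and so $EV_t''^2\le Cd^2/p_\chi$. For $u\ge2$,
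$$|\operatorname{Cov}(V_t'',V_{t+u}'')|\le Cd^2M^2\{(u-1)d\}^{-\lambda}\le C(u-1)^{-\lambda}d^2/p_\chi .$$
Thus a sum of $l$ consecutive $V_t''$ has variance at most $Cld^2/p_\chi$. By (a), a sum of $l$ consecutive $V_t'$ has variance at most $Cld(1+d/p_\chi)$. Write $S(\xi)=S'+S''$ according to this splitting, with both parts centered. Then $ES''^2\le C\nu/p_\chi$.

For $x\ge x_0:=c_1\delta/2$, apply Lemma 6.2 to $V_t'-EV_t'$, with deviation $nx$ and $H=\lfloor x/(K\delta_0)\rfloor$. Here $K$ is a constant, and $C_1$ is taken so large that $H\ge2$. Then $\alpha_Z(H)\le C(Hd)^{-\lambda}$ and $nx/(HM)\ge cK\log n$. In view of (6.3), choosing first $K$ and then $C_1$ large gives
$$P(|S'|>x)\le4n^{-3}+CMd^{-\lambda-1}x^{-1}(\delta_0/x)^\lambda .$$
Since $|S'|\le Cn^{1/2}$, $x_0\ge\delta_0$ and $M\delta_0=C$, integrating this bound gives
$$E[S'^2I(|S'|>x_0)]\le Cn^{-2}+Cd^{-\lambda-1}\le C\nu/p_\chi .$$
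Finally, $S(\xi)^2I(|S(\xi)|>2x_0)\le4S'^2I(|S'|>x_0)+4S''^2$. ■

**Lemma 6.4** *Put*
$$\gamma(y)=\min\{G(y),1-F(y)\},\qquad \rho(y)=\min\big\{1,(\nu/\gamma(y))^{1/2}\big\},\qquad \beta_n=E\{w(Y_1)-\tau\}_+ .$$
*Then $E\rho^2(Y_1)\le C\nu\log n$ and $\beta_n\le C\sigma^2/\tau\to0$. There are a variable $\Gamma_n\ge0$ and an event $\Omega_n\subset\{\Gamma_n\le1/\log n\}$ with*
$$E\Gamma_n^2\le C\sigma^2\nu\log n,\qquad P(\Omega_n^c)\le C\sigma^2\nu\log^3n,$$
*such that on $\Omega_n$,*
$$\Big|\frac{\hat w_k}{w(Y_k)}-1\Big|\le C\{\rho(Y_k)+\beta_n+\Gamma_n\},\qquad 1\le k\le n .$$

**Proof.** The bound on $E\rho^2(Y_1)$ follows from $P(\gamma(Y_1)\le u)\le2u/\theta$. The bound on $\beta_n$ follows from (A5), and $\sigma^2/\tau\le R_n^{1/2}\to0$.

Choose $y_0$ with $G(y_0)=1-F(y_0)=:c_0$. Since $\theta>0$, we have $c_0>0$. The function $\gamma$ equals $G$ to the left of $y_0$ and $1-F$ to the right. Moreover,
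$$c_0\gamma\le Q\le\gamma/\theta,\qquad F^*\le G^*\le\gamma/\theta\ \text{ on }(-\infty,y_0],\qquad 1-G^*\le1-F^*\le\gamma/\theta\ \text{ on }[y_0,\infty). \tag{6.4}$$

*Step 1. The empirical distributions.* We find an event $\Omega_n'$ with $P(\Omega_n'^c)=O(1/n)$ on which, for all $t$,
$$|G_n^*(t\pm)-G^*(t)|\vee|F_n^*(t\pm)-F^*(t)|\le\frac{c_0}4\{\nu(\gamma(t)\vee\nu)\}^{1/2}. \tag{6.5}$$
Let $\mathbb U_n$ be the empirical distribution function of the uniform variables $G^*(T_k)$, or of $F^*(Y_k)$. Fix $\epsilon\in(0,1)$, and put $u_l=(\epsilon l)^2\nu$, up to the first $l$ with $u_l\ge1/2$.

For $l\ge1$, apply Lemma 6.2 to the centered indicators of $[0,u_l]$. Their covariance at lag $k$ is at most $\min\{u_l,\alpha(k)\}$ in modulus, so we may take $V=C(u_l\vee\nu)n^{1/\lambda}$. Choose
$$x_l=\epsilon n\{\nu(u_l\vee\nu)\}^{1/2}\ge\epsilon^2dl,\qquad H=\lfloor x_l/\log^2n\rfloor .$$
As $x_l^2/(nV)\ge cdn^{-1/\lambda}\ge cn^{s/2}$, we obtain
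$$P\big(n|\mathbb U_n(u_l)-u_l|>x_l\big)\le4e^{-c\log^2n}+Cn(\log n)^{2\lambda}(dl)^{-\lambda-1}.$$
There are $O(n^{1/2})$ grid points and $d^\lambda\ge n^2$, so these probabilities add up to $O(1/n)$.

We have $u_{l+1}-u_l\le3\epsilon\{\nu(u_l\vee\nu)\}^{1/2}$ and $u_{l+1}\vee\nu\le4(u_l\vee\nu)$. Outside the exceptional events, monotonicity therefore gives
$$|\mathbb U_n(u)-u|\le5\epsilon\{\nu(u\vee\nu)\}^{1/2},\qquad 0\le u\le1/2 .$$
The range $u\ge1/2$ is symmetric. By (6.4), a small enough $\epsilon$ yields (6.5).

*Step 2. The product-limit ratio.* For $y$ with $G(y)>0$, define
$$g_n(y)=\frac{\tilde G_n(y_0)}{\tilde G_n(y)}\cdot\frac{G(y)}{G(y_0)} .$$
We show that on $\Omega_n'$,
$$|g_n(y)-1|\le C\rho(y). \tag{6.6}$$
Let $J=\{\gamma\ge2\nu/c_0\}=[y_1,y_2]$. By (6.4) and (6.5), on $J$ we have
$$|Q_n-Q|\le(c_0/2)(\nu\gamma)^{1/2}\le Q/2,\qquad Q_n\ge\nu .$$
So no factor with $T_k\in J$ is discarded. The same two displays give
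$$G_n^*\{t:\gamma(t)\le u\}\le Cu\qquad\text{for }u\ge2\nu/c_0. \tag{6.7}$$

Let $y\in J$, and let $J_y$ be the interval between $y$ and $y_0$, open on the left and closed on the right. Since $dG/G=dG^*/Q$,
$$|\log g_n(y)|\le\int_{J_y}\Big|n\log\Big(1-\frac1{nQ_n}\Big)+\frac1Q\Big|\,dG_n^*+\Big|\int_{J_y}\frac{d(G_n^*-G^*)}Q\Big| .$$
The first integrand is at most
$$\frac1{nQ_n^2}+\frac{|Q_n-Q|}{QQ_n}\le C\nu^{1/2}\gamma^{-3/2}.$$
Split $J_y$ into the sets $\{2^l\gamma(y)\le\gamma<2^{l+1}\gamma(y)\}$, $l\ge0$, and use (6.7). The first integral is then at most $C\{\nu/\gamma(y)\}^{1/2}$.

On $J_y$ the function $\gamma$ is monotone, and
$$|d(1/Q)|\le C\gamma^{-2}|d\gamma|+C\gamma^{-1}d(F+G).$$
Integration by parts and (6.5) give the same bound for the second integral. This proves (6.6) on $J$.

Outside $J$ we have $\rho\ge c$, so it suffices to show that $g_n\le C$ there. For $y>y_2$, monotonicity of $\tilde G_n$ gives $g_n(y)\le1/c_0$. For $y<y_1$, every factor of $\tilde G_n$ is at least $1-1/d$, and $nG_n^*(y_1)\le Cd$ by (6.7). Hence
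$$g_n(y)\le g_n(y_1)(1-1/d)^{-Cd}\le C,$$
and (6.6) follows.

*Step 3. The normalization.* Write $w_k=w(Y_k)$. Then $\hat w_k=z_nw_kg_n(Y_k)$, where $z_n$ does not depend on $k$. By (2.2), $z_n$ solves $\Phi(z_n)=1$, with
$$\Phi(z)=\frac1n\sum_k\min\{zw_kg_n(Y_k),\tau\}.$$
We have $Ew_1=1$. So (4.3) and (6.6) give $|\Phi(1)-1|\le\beta_n+\Gamma_n$ on $\Omega_n'$, where
$$\Gamma_n=\Big|\frac1n\sum_k\min(w_k,\tau)-E\min(w_1,\tau)\Big|+\frac Cn\sum_k\rho(Y_k)\min(w_k,\tau).$$
In both averages the summands have second moment at most $C\sigma^2$, and their covariance at lag $l$ is at most $C\min\{1,\sigma^2n\alpha(l)\}$ in modulus. So both averages have variance at most $C\sigma^2\nu$. The mean of the second is at most $C\sigma\{E\rho^2(Y_1)\}^{1/2}$. Hence $E\Gamma_n^2\le C\sigma^2\nu\log n$. Set $\Omega_n=\Omega_n'\cap\{\Gamma_n\le1/\log n\}$. Markov's inequality gives the stated bound on $P(\Omega_n^c)$.

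Fix $c_2>0$ with $P(\gamma(Y_1)\ge c_2)>0$. By (6.5), on $\Omega_n$ a fixed positive fraction of the $Y_k$ satisfy $\gamma(Y_k)\ge c_2$. For these, (6.6) gives $c\le w_kg_n(Y_k)\le C$. Since $\tau\to\infty$, it follows that
$$\Phi(z')-\Phi(z)\ge c(z'-z),\qquad 0\le z\le z'\le2 .$$
The function $\Phi$ is nondecreasing, and $\beta_n+\Gamma_n\to0$ uniformly on $\Omega_n$. Therefore $|z_n-1|\le C(\beta_n+\Gamma_n)$. Together with (6.6), this proves the lemma. ■
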